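# The lower critical dimension of specialisation: Learning a shallow network near interpolation from inputs with a few covariance outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a one-hidden-layer target whose width is proportional to the input dimension $d$, observed through $O(d^2)$ samples. With isotropic inputs and discrete readouts, the algorithms tested so far stall at its quadratic part. We show that finitely many outliers in the input covariance remove this obstacle. Take Gaussian inner weights, and Gaussian inputs whose known covariance is the identity apart from three eigenvalues of order $d$. Then a polynomial-time algorithm recovers the weights and the target function to any fixed accuracy from $O(d^2)$ samples. This holds at every width ratio and for every non-affine Lipschitz activation, provided the activation is odd or the readouts are centred. Two outliers suffice if the readouts have a bounded density. The algorithm uses only the part of the target that is quadratic in the other input coordinates, and for noisy observations of that part alone these counts are optimal. We deduce that a noisy quadratic network with Gaussian readouts can specialise if and only if it has at least three outputs. With three outputs, a positive fraction of its neurons is found in polynomial time, although all polynomial estimators of degree $o(d^{2/3})$ fail.

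## I. Introduction

A learner *specialises* when it recovers the individual hidden neurons of its target. Barbier, Camilli, Nguyen, Pastore and Skerk [1] predict when a Bayesian learner does so, for width $k=\Theta(d)$ and $n=\Theta(d^2)$ samples. For isotropic inputs and discrete readouts, their experiments indicate that specialising takes a time exponential in $d$. Until then only the linear and quadratic parts of the target are learnt, so the test error stays away from zero however large $n/d^2$ is.

Their MNIST experiment leaves a loose end. The input covariance has a few very large eigenvalues. Their theory depends only on the limiting spectral density and cannot see these, and they attribute a mismatch with simulations to them. We ask what such outliers do to the *cost* of specialising, and how many it takes to change it.

### A. The landscape of efficient methods

**(1) Tensor and gradient methods.** Shallow networks can be learnt in polynomial time under various assumptions [2–4], but the stated sample bounds do not reach $O(kd)$ when $k=\Theta(d)$. The problem is tied to tensor decomposition [5]. The onset of specialisation under gradient dynamics is studied in [6].

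**(2) Quadratic networks.** The matrix $\sum_iv_iw_iw_i^\top$ can be estimated efficiently from $\Theta(d^2)$ samples [7]. It does not determine the neurons $w_i$.

**(3) Joint diagonalisation.** Two generic matrices of this form, known exactly, determine $k\le d$ neurons [8], and there are guarantees for small perturbations [9]. Here the errors have operator norm of order one, while the joint eigenvalues lie at vanishing distance from each other.

**(4) Spiked inputs.** Large input eigenvalues help when the target is aligned with them [10, 11]. Our target is independent of the covariance, and all but $O(1/d)$ of the squared norm of a typical neuron lies outside the outlier directions.

### B. Main contributions and setting

**Q1:** *Can a bounded number of outliers make specialisation efficient near interpolation?*

Three can, and two can if the readouts are continuous (Result 1). Result 2 gives an explicit sufficient condition for a given neuron to be found.

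**Q2:** *Why three?*

The quadratic part of the target attaches an *address* to each neuron. If the addresses fill at most two dimensions, noisy observations of this part reveal no neuron (Result 3).

**Q3:** *Does the low-degree heuristic for hardness foresee this?*

It does not, already for a quadratic network with three outputs (Result 4).

*Teacher-student set-up.* Fix $r\ge0$ and $\rho_1,\dots,\rho_r>0$. In the eigenbasis of the known covariance, an input is
$$x=(\sqrt{\rho_1d}\,z_1,\dots,\sqrt{\rho_rd}\,z_r,\ \xi),\qquad z\sim\mathcal N(0,I_r),\quad \xi\sim\mathcal N(0,I_d).$$
The inner weights $W^0$ are i.i.d. standard Gaussian. Thus $(W^0x)_i/\sqrt d=u_i\cdot z+w_i\cdot\xi$, with independent $u_i\sim\mathcal N(0,\mathrm{diag}\,\rho)$ and $w_i\sim\mathcal N(0,I_d/d)$. Let $W$ have rows $w_i$. The readouts $v_i\in\mathbb R^m$ are i.i.d. from $P_v$; the setting of [1] is $m=1$. The learner knows the model and receives $n$ independent inputs with responses
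$$y=\lambda(x)+\sqrt\Delta\,\epsilon,\qquad \lambda(x)=\frac1{\sqrt k}\sum_{i\le k}v_i\,\sigma(u_i\cdot z+w_i\cdot\xi),\qquad \epsilon\sim\mathcal N(0,I_m).\tag{1}$$
Limits are taken with $k/d\to\gamma$ and $n/d^2\to\alpha$, both in $(0,\infty)$. We use two hypotheses.

$(H_1)$ The activation $\sigma$ is Lipschitz and not affine. Either $\sigma$ is odd or $P_v$ is centred.

$(H_2)$ $P_v$ has all moments finite, and its first coordinate is almost surely non-zero. It is either discrete or has a bounded density.

These cover tanh with homogeneous readouts and ReLU with Rademacher readouts, both observed to be hard in [1] for $r=0$. The *address dimension* is
$$\mathsf D=r\ \text{ if }P_v\text{ is discrete},\qquad \mathsf D=r+m\ \text{ if }P_v\text{ has a density}.$$

Let $g_\ell(h;s)=\partial_h^\ell\,\mathbb E\,\sigma(h+sZ)$ with $Z\sim\mathcal N(0,1)$, and let $\sigma_2=g_2(\,\cdot\,;1)$. Keeping only the second Hermite component in $\xi$ gives the *quadratic model*
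$$y=\frac1{2\sqrt k}\sum_{i\le k}\varphi_i(z)\big[(w_i\cdot\xi)^2-|w_i|^2\big]+\sqrt\Delta\,\epsilon,\qquad \varphi_i(z)=v_i\,\sigma_2(u_i\cdot z).\tag{2}$$
For $r=0$ and $m=1$, this is the effective model of the non-specialised phase in [1].

Running times count arithmetic operations, with a singular value decomposition costing $O(d^3)$. They exclude a data-independent table of $O(d^{3/2})$ integrals against the prior, needed only to precision $1/d$.

### C. Spiked matrices and Dirac operators combined

We combine three moment matrices using the Pauli matrices. This is the Clifford spectrum, or spectral localiser, of [12, 13]. That a Dirac point survives weak disorder in three dimensions but not in two is a principle from semimetal physics [14]. Our criterion is a three-dimensional version of the condition for a spike to leave the bulk of a spectrum [15]; see [16] for a non-Hermitian analogue.

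We control the inverse by adding rank-one terms one at a time, in the spirit of [17]. The impossibility proof is a Bayesian form of the Mermin–Wagner argument [18], an obstruction that also appears in synchronisation on grids [19].

### D. Organisation of the paper

- Section II states the results.
- Section III describes the algorithm.
- Section IV proves the results, and Section V discusses their limits.
- The appendices contain the notations (A), the main random matrix estimate (B), the choice of addresses (C) and the passage from weights to predictions (D).

## II. Main results

### A. Three dimensions or more

**Result 1 (Efficient specialisation).** *Assume $(H_1)$, $(H_2)$, $r\ge1$ and $\mathsf D\ge3$. For all $\gamma>0$, $\Delta\ge0$ and $\varepsilon>0$ there is $\alpha_0$ with the following property. For $\alpha\ge\alpha_0$, a randomised algorithm running in time $O(d^{9/2})$ on data from (1) returns $\hat w_1,\dots,\hat w_k$ and a predictor $\hat\lambda$ such that*
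$$\limsup\ \mathbb E\min_{\pi,s}\frac1k\sum_i|s_i\hat w_{\pi(i)}-w_i|^2\le\varepsilon,\qquad \limsup\ \mathbb E|\hat\lambda(x_{\rm test})-\lambda(x_{\rm test})|^2\le\varepsilon.$$
*The minimum is over permutations $\pi$ and signs $s_i$. The first bound also holds for data from (2).*

The strengths $\rho_a$ may be arbitrarily small constants, and $k/d$ may be arbitrarily large.

*Addresses.* Let $\tilde y\in\mathbb R^3$ be a function of $(y,z)$, and let $c_i=c(v_i,u_i)\in\mathbb R^3$ have law $\nu$. Write $\mathbb E_x$ for the average over one sample given the teacher. We call the $c_i$ *addresses* on an event $\mathcal T$, determined by the teacher, if on $\mathcal T$
$$\Big\|\sqrt k\,\mathbb E_x[\tilde y_a(\xi\xi^\top-I)]-\sum_ic_{ia}w_iw_i^\top\Big\|\le d^{-0.49}\qquad(a=1,2,3),\tag{3}$$
$$\mathbb E_x|\tilde y|^q\le C_q\ \text{ for all }q,\qquad \mathbb E_x[|\tilde y|^2\xi\xi^\top]\preceq\kappa I,\tag{4}$$
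for constants $C_q$ and $\kappa>0$. Define
$$\theta(p)=\gamma\int\frac{|c|^2}{|c-p|^2}\,d\nu(c)+\frac{2\gamma\kappa}{\alpha|p|^2}.\tag{5}$$

**Result 2 (Which neurons can be found).** *Suppose the addresses have a density. Fix $\theta_0<1$ and $R<\infty$. In time $O(d^{9/2})$, the algorithm of Section III outputs real positive semidefinite matrices $\varrho$ of trace one. Outside an event of probability $\mathbb P(\mathcal T^c)+o(1)$:*

*(i) all but $o(k)$ outputs are matched to distinct neurons $i$, with $w_i^\top\varrho\,w_i\ge1-\theta_0-o(1)$;*

*(ii) all but $o(k)$ of the neurons with $|c_i|<R$ and $\theta(c_i)<\theta_0$ are matched.*

*If $\theta_0<1/2$, the top unit eigenvector $\hat w$ of a matched output satisfies $(\hat w\cdot w_i)^2\ge1-\theta_0-o(1)$.*

**Remark 1.** For addresses on a line or in a plane, the integral in (5) diverges at almost every address. In three dimensions it converges, so a neuron can behave as a detached spike while its address lies inside the bulk.

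### B. Two dimensions or fewer

Let $\varphi,\varphi'$ be independent copies of $\varphi_i$, viewed in $L^2(z;\mathbb R^m)$. Set $V(\varphi)=\mathbb E_{\varphi'}\|\varphi-\varphi'\|^{-2}\in(0,\infty]$.

**Result 3 (Absence of specialisation).** *Consider (2) with $\Delta>0$. Assume $(H_2)$, and that $\sigma_2$ and $\sigma_2'$ are bounded. Let $\mathcal L$ be a list of $e^{o(d^2)}$ matrices $\hat W$ with rows of norm at most one, computed in any way from the data and the $\varphi_i$. Then*
$$\limsup\ \mathbb E\max_{\hat W\in\mathcal L}\frac1k\sum_i\hat w_i\cdot w_i\ \le\ \mathbb E\min\Big\{1,\ \frac{1+\sqrt\gamma}{\gamma}\sqrt{\frac{\alpha}{\Delta V(\varphi)}}\Big\}.\tag{6}$$
*If $\mathsf D\le2$, the right side is zero for every $\alpha$.*

The list can contain all signed permutations of an estimate. The boundedness assumption holds for every Lipschitz $\sigma$.

### C. Quadratic networks and low-degree polynomials

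Take (2) with $r=0$, $\sigma_2\equiv1$, $P_v=\mathcal N(0,I_m)$ and $\Delta>0$. This is a quadratic network with $m$ outputs. Its neurons are encoded, free of signs and ordering, in $X_4=k^{-1/2}\sum_iw_i^{\otimes4}$, and $\mathbb E\|X_4\|^2\to1$. For an estimator $F$ of this tensor, set $\mathrm{corr}(F)=\mathbb E\langle F,X_4\rangle/(\mathbb E\|F\|^2)^{1/2}$.

**Result 4 (Three outputs).** *For all $\alpha,\gamma,\Delta>0$:*

*(i) If $m\le2$, the left side of (6) is at most zero.*

*(ii) If $m\ge3$, a positive fraction of the neurons is found in time $O(d^{9/2})$, each with squared overlap at least $0.99-o(1)$, with probability tending to one. This yields an $F$ with $\liminf\mathrm{corr}(F)>0$.*

*(iii) If $F$ is a polynomial of degree $o(d^{2/m})$ in the responses, with coefficients depending arbitrarily on the inputs, then $\mathrm{corr}(F)\to0$.*

**Remark 2.** Failure at degree $d^{c}$ is commonly read as evidence that super-polynomial time is needed [20]. Known exceptions include nearly noiseless lattice problems [21], specially constructed distributions [22] and reconstruction on trees [23]. Here the model is a standard Gaussian one, and the algorithm tolerates every fixed noise level.

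## III. The algorithm

Let $\Gamma_1,\Gamma_2,\Gamma_3$ be the Pauli matrices and $\Gamma(c)=\sum_ac_a\Gamma_a$, so that $\Gamma(c)/|c|$ is unitary. For $p\ne0$ set
$$b_p(c)=-\Gamma(p)^{-1}\Gamma(c),\qquad t_p(c)=b_p(c)\,(1+b_p(c))^{-1}.$$
Since $1+b_p(c)=\Gamma(p)^{-1}\Gamma(p-c)$,
$$\|b_p(c)\|=\frac{|c|}{|p|},\qquad\|1+b_p(c)\|=\frac{|c-p|}{|p|},\qquad\|t_p(c)\|=\frac{|c|}{|c-p|}.\tag{7}$$
Put $\delta=d^{-0.39}$. A *probe* is a point $p\in d^{-1/2}\mathbb Z^3$ with $|p|<R$ at which (5), with the integral restricted to $|c-p|>\delta$, is below $\theta_0$. There are $O(d^{3/2})$ probes, all bounded away from zero. Let $\bar t_p=\int_{|c-p|>\delta}t_p\,d\nu$.

1. Draw independent $\zeta_\mu$, uniform on $\{1+\mathrm i,1-\mathrm i\}$. For each probe form the $2d\times2d$ matrix
$$A_p=I-\frac kd\,\bar t_p\otimes I_d+\frac{\sqrt k}{n}\sum_{\mu\le n}\zeta_\mu\,b_p(\tilde y_\mu)\otimes(\xi_\mu\xi_\mu^\top-I_d).$$
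2. Accept $p$ if the least singular value of $A_p$ is at most $d^{-0.45}$. Retain a maximal set of accepted probes at mutual distance greater than $3\delta$.
3. For each retained probe, take a least right singular vector $\Psi=(\Psi_1,\Psi_2)$ of unit norm. Output $\varrho=\mathrm{Re}(\Psi_1\Psi_1^*+\Psi_2\Psi_2^*)$.

As $b_p$ is linear, every $A_p$ is assembled from the same three moment matrices. The total cost is $O(nd^2+d^{9/2})$.

The weights satisfy $\mathbb E\zeta=1$ and $\mathbb E\zeta^2=0$. They preserve the signal and cancel the second-order bias caused by sampling noise. The term $\bar t_p$ cancels the mean effect of the neurons whose addresses are far from $p$.

## IV. Proofs

For $w\in\mathbb R^d$ write $\mathbf w=I_2\otimes w$, so that $b\otimes ww^\top=\mathbf wb\mathbf w^\top$. "W.o.p." means with probability $1-O(d^{-K})$ for every $K$. The following lemma is proved in Appendix B.

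**Lemma 1.** *Let $(b_j,w_j)$, $j\le J\le d^3$, be adapted to a filtration $(\mathcal F_j)$, with $w_j\sim\mathcal N(0,I_d/d)$ independent of $\mathcal F_{j-1}$. The matrix $b_j\in\mathbb C^{2\times2}$ may depend on $w_j$. Suppose that $t_j=b_j(1+b_j)^{-1}$ exists and that, for deterministic $\tau_j\le d^{0.4}$ and all $q$,*
$$\|t_j\|\le d^{0.4},\quad\mathbb E_{j-1}\|t_j\|^q\le C_q\tau_j^q,\quad\mathbb E_{j-1}[\|t_j\|^2w_jw_j^\top]\preceq\frac{\tau_j^2}{d}I,\quad\sum_j\tau_j^2\le\theta d,\tag{8}$$
*with $\theta<1$ bounded away from one. Let $S_j=\mathbb E_{j-1}[\mathbf w_jt_j\mathbf w_j^\top]$ and $A=I+\sum_j(\mathbf w_jb_j\mathbf w_j^\top-S_j)$. Then for each $\mathcal F_0$-measurable unit vector $e\in\mathbb R^d$, w.o.p. $G=A^{-1}$ exists and*
$$\|G\|\le d^{0.41},\qquad\|\mathbf e^\top G\mathbf e-I_2\|\le d^{-0.49},\qquad\|G\mathbf e\|^2\le\frac1{1-\theta}+o(1).$$
*The estimates are uniform given $(C_q)$ and a lower bound on $1-\theta$.*

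### A. Finding neurons: Result 2

Fix a probe $p$ and let $\mathcal N_p=\{i:|c_i-p|\le\delta\}$. For $i\notin\mathcal N_p$, (7) gives $\|t_p(c_i)\|\le d^{0.4}$. By Bernstein's inequality, w.o.p.
$$\Big\|\frac1d\sum_{i\notin\mathcal N_p}t_p(c_i)-\frac kd\bar t_p\Big\|\le d^{-0.49},\qquad\frac1d\sum_{i\notin\mathcal N_p}\|t_p(c_i)\|^2\le\gamma\int_{|c-p|>\delta}\|t_p\|^2d\nu+o(1).\tag{9}$$

*Applying the lemma.* Condition on all $(v_i,u_i)$, and let $\mathcal F_0$ contain the $w_i$ with $i\in\mathcal N_p$. First add the other neurons, with $b_i=b_p(c_i)$ and $\tau_i=\|t_p(c_i)\|$. The teacher is then fully revealed. Next add the samples, with
$$w_\mu=\xi_\mu/\sqrt d,\qquad b_\mu=\frac{d\sqrt k}{n}\,\zeta_\mu\,b_p(\tilde y_\mu).$$
Replace $b_\mu$ by zero off $\mathcal T$ and when $\|b_\mu\|>d^{-0.4}$. On $\mathcal T$, (4) shows that w.o.p. this changes nothing, and that it changes expectations by less than any power of $d$. The truncation does not depend on $\zeta_\mu$, since $|\zeta_\mu|^2=2$.

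By (4) we may take $\tau_\mu^2=(2+o(1))\kappa d^2k/(n^2|p|^2)$. With (9), this gives (8) with $\theta=\theta_0+o(1)$.

Let $A$ be the matrix of the lemma. On $\mathcal T$, w.o.p.,
$$\Big\|A_p-A-\sum_{i\in\mathcal N_p}\mathbf w_ib_p(c_i)\mathbf w_i^\top\Big\|\le d^{-0.48}.\tag{10}$$
Indeed, the difference consists of four terms.

- The first quantity in (9), tensored with $I_d$.
- The bias in (3), of norm $O(d^{-0.49})$.
- The term $-d^{-1}\sum_\mu(b_\mu-\mathbb Eb_\mu)\otimes I_d$, which is $O(d^{-1/2})$ in every $L^q$.
- The term $\sum_\mu\mathbb E[\mathbf w_\mu(t_\mu-b_\mu)\mathbf w_\mu^\top]$. Here $t_\mu-b_\mu=-b_\mu^2+O(\|b_\mu\|^3)$. The square averages to zero because $\mathbb E\zeta^2=0$, and the rest has norm $O(n\,d^{-3/2}d^{-1})=O(d^{-1/2})$.

A union bound makes (10) and the conclusions of the lemma hold for all probes at once.

*No nearby neuron.* If $\mathcal N_p=\emptyset$, the least singular value of $A_p$ is at least $d^{-0.41}-d^{-0.48}$. So $p$ is rejected.

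*One nearby neuron.* Let $\mathcal N_p=\{i\}$, $e=w_i/|w_i|$ and $b=b_p(c_i)$. W.o.p. $\mathbf w_i^\top G\mathbf w_i=I_2+O(d^{-0.49})$. For a unit vector $\chi\in\mathbb C^2$,
$$(A+\mathbf w_ib\mathbf w_i^\top)\,G\mathbf w_i\chi=\mathbf w_i\big(1+b+O(d^{-0.49})\big)\chi,\qquad|G\mathbf w_i\chi|\ge1-o(1).$$
By (7) and (10), $p$ is therefore accepted if $|c_i-p|\le d^{-1/2}$.

Conversely, suppose that $p$ is accepted. Multiplying $A_p\Psi$ by $G$ gives $\Psi=-G\mathbf w_i\,b\,\mathbf w_i^\top\Psi+O(d^{-0.04})$. Since $\|b\|=1+o(1)$,
$$w_i^\top\varrho\,w_i=|\mathbf w_i^\top\Psi|^2\ge\frac{1-o(1)}{\|G\mathbf w_i\|^2}\ge1-\theta_0-o(1).$$

*Counting.* Call a neuron isolated if no other address lies within $5\delta$ of its own. By Lebesgue's differentiation theorem, the ball of radius $5\delta$ around $\nu$-almost every point has mass $O(\delta^3)=o(1/k)$. So only $o(k)$ neurons are not isolated, in expectation. Retained probes have disjoint non-empty sets $\mathcal N_p$, and all but $o(k)$ of these are therefore singletons. This proves (i).

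Now let $|c|<R$ and $\theta(c)<\theta_0$, and let $p$ be the grid point nearest to $c$. For $|c'-p|>\delta$ we have $|c'-p|\ge(1-o(1))|c'-c|$, so $p$ is a probe for large $d$. Hence all but $o(k)$ of the neurons in (ii) are isolated and lie within $d^{-1/2}$ of a probe. That probe is accepted, so some retained probe $p'$ lies within $3\delta$ of it. Isolation forces $\mathcal N_{p'}=\{i\}$, which proves (ii).

Finally, let $\lambda_1\ge\lambda_2$ be the top eigenvalues of $\varrho$, and $s=(\hat w\cdot e)^2$. Then $e^\top\varrho e\le\lambda_1s+\lambda_2(1-s)\le\max\{s,1/2\}$, which gives the last claim. ∎

### B. Learning the network: Result 1

For $f\in C_c^\infty(\mathbb R^r)$ set $\psi_f(u)=\mathbb E_z[f(z)\sigma_2(u\cdot z)]$. A *window* consists of three such functions $f_a$ and three output indices $j_a$. It defines
$$\tilde y_a=y^{j_a}f_a(z),\qquad c_a(v,u)=v^{j_a}\psi_{f_a}(u).$$

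*These are addresses.* Gaussian integration by parts in (1) gives
$$\sqrt k\,\mathbb E_x[\tilde y_a(\xi\xi^\top-I)]=\sum_iv_i^{j_a}\,\mathbb E_z[f_a(z)\,g_2(u_i\cdot z;|w_i|)]\,w_iw_i^\top.$$
As $\sigma$ is Lipschitz, $g_\ell$ is bounded for $\ell\ge1$ and $s\ge1/2$. Also $\partial_sg_2=sg_4$. Replacing $|w_i|$ by one thus costs at most $C\|W\|^2\max_i|v_i|\,\big||w_i|-1\big|$, and (3) holds w.o.p.

Given $x$, the summands of $\lambda$ are i.i.d. and centred, by $(H_1)$. Hence $\mathbb E|y|^q\le C_q'$ for all $q$. Fix a small $\beta>0$. By Markov's inequality, with probability at least $1-\beta$ we have $\mathbb E_x|y|^q\le2^qC'_q/\beta$ for all integers $q\ge1$. This gives (4), with $\kappa$ obtained by Cauchy–Schwarz.

In model (2), the left side of (3) vanishes. The same moment bounds hold, because given $x$ each summand has mean $O(\big||\xi|^2/d-1\big|)$.

The next lemma, proved in Appendix C, provides windows in which most neurons have a negligible address. This is why $\gamma$ can be arbitrary.

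**Lemma 2.** *Under the hypotheses of Result 1, for each $\beta\in(0,1/2)$ there are finitely many windows, each with addresses having a density, with the following property. For every $\kappa$ and all large enough $\alpha$, a neuron satisfies $\theta(c_i)<\beta$ in at least one window with probability at least $1-2\beta$.*

Use half of the data to run the algorithm in each window, with $\theta_0=\beta\le10^{-3}$ and $R$ large. Pool the vectors $\hat w$. Go through them in order, keeping a vector unless its absolute inner product with one already kept is at least $0.9$.

A matched vector is within $3^\circ$ of the line of its neuron, and distinct neurons are asymptotically orthogonal. So at most one matched vector is kept per neuron, and it excludes no matched vector of another neuron. Each of the $o(k)$ unmatched vectors can exclude the matched vectors of at most one neuron.

Pad the list with zeros, or drop $o(k)$ entries, to obtain $k$ vectors. Their expected weight error is at most $C\beta+o(1)$, with $C$ absolute. Appendix D uses the other half of the data to build a predictor whose test error tends to zero with $\beta$. ∎

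### C. Two dimensions or fewer: Result 3

Condition on the $\varphi_i$. Choose $B=o(d)$ with $\ln|\mathcal L|=o(Bd)$. Let $\langle\cdot\rangle$ be the average over $\mathcal L$ with weights proportional to $\exp(B\sum_i\hat w_i\cdot w_i)$. By the Gibbs variational formula,
$$\max_{\mathcal L}\sum_i\hat w_i\cdot w_i\le\sum_i\langle\hat w_i\rangle\cdot w_i+B^{-1}\ln|\mathcal L|,$$
and the last term is $o(k)$.

Let $\partial_{ij}$ generate the rotation $\dot w_i=w_j$, $\dot w_j=-w_i$, which preserves the prior. The derivative of the log-likelihood along it is
$$s_{ij}=\frac1{\sqrt{k\Delta}}\sum_\mu\epsilon_\mu\cdot(\varphi_i-\varphi_j)(z_\mu)\,\big[(w_i\cdot\xi_\mu)(w_j\cdot\xi_\mu)-w_i\cdot w_j\big].$$
Its second moment is $(1+1/d)\,n\|\varphi_i-\varphi_j\|^2/(k\Delta)$.

Invariance of the prior gives $\mathbb E[\partial_{ij}\Phi]=-\mathbb E[\Phi s_{ij}]$, where $\partial_{ij}$ acts at fixed data. Taking $\Phi=\langle\hat w_i\rangle\cdot w_j$ yields
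$$\mathbb E\,\langle\hat w_i\rangle\cdot w_i=\mathbb E[(\langle\hat w_i\rangle\cdot w_j)\,s_{ij}]+B\,\mathbb E\,\mathrm{Cov}_{\langle\cdot\rangle}(\hat w_i\cdot w_j,\ \hat w_i\cdot w_j-\hat w_j\cdot w_i).\tag{11}$$
Fix a small $\eta>0$. Average (11) over $j\ne i$ with the weights
$$\omega_{ij}=\frac1{kV_i\,(\|\varphi_i-\varphi_j\|^2+\eta)},\qquad V_i=\frac1k\sum_{j\ne i}\frac1{\|\varphi_i-\varphi_j\|^2+\eta}.$$
Since $\sum_j(\langle\hat w_i\rangle\cdot w_j)^2\le\|W\|^2$, Cauchy–Schwarz bounds the first term by
$$(\mathbb E\|W\|^2)^{1/2}\Big(\sum_j\omega_{ij}^2\,\mathbb Es_{ij}^2\Big)^{1/2}\le(1+o(1))\frac{1+\sqrt\gamma}{\gamma}\sqrt{\frac\alpha{\Delta V_i}}.$$
If $V_i\ge\eta$ then $\omega_{ij}\le1/(k\eta^2)$. Summed over these $i$, the covariance terms are at most
$$\frac{2B}{k\eta^2}\,\mathbb E\langle\|\hat WW^\top\|_F^2\rangle\le\frac{2B}{\eta^2}\,\mathbb E\|W\|^2=o(k).$$
The left side of (11) is also at most one. For small $\eta$ this is the better bound whenever $V_i<\eta$. Letting $d\to\infty$ and then $\eta\to0$ proves (6), by the law of large numbers and monotone convergence.

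The map $(v,u)\mapsto\varphi$ is locally Lipschitz. For almost every $\varphi$, therefore, $\mathbb P(\|\varphi'-\varphi\|\le s)\ge c_\varphi s^{\mathsf D}$ for small $s$, with $c_\varphi>0$. For discrete readouts this follows by restricting to $v'=v$, and otherwise from Lebesgue's differentiation theorem. Thus $V(\varphi)=2\int_0^\infty s^{-3}\,\mathbb P(\|\varphi'-\varphi\|\le s)\,ds$ is infinite when $\mathsf D\le2$. ∎

### D. Quadratic networks: Result 4

Part (i) is Result 3.

*Part (ii).* Let $\tilde y$ be the first three outputs. Then (3) is exact, with $\nu=\mathcal N(0,I_3)$. We have $\mathbb E_x|y|^2\le\|W\|^4k^{-1}\sum_i|v_i|^2+m\Delta$, so hypercontractivity gives (4) with probability tending to one. As $\theta(p)\to0$ when $|p|\to\infty$, Result 2 with $\theta_0=0.01$ and large $R$ finds a positive fraction of the neurons.

Stack the vectors found, and clip the singular values of this matrix at $2+\sqrt\gamma$. This is the Frobenius projection onto a convex set that contains the matrix of matched signed neurons (with zero rows for unmatched outputs). A positive fraction of the rows therefore still satisfies $|\hat w\cdot w_i|\ge1/2$.

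Set $F=k^{-1/2}\sum\hat w^{\otimes4}$. Clipping ensures $\|F\|=O(1)$. The inner product $\langle F,X_4\rangle$ is a sum of non-negative terms, and it is bounded below by a positive constant with probability tending to one.

*Part (iii).* Let the degree be at most $N\ge1$, and condition on the inputs and the noise. Then $F$ is a polynomial of degree at most $N$ in $\sum_iv_i\otimes w_iw_i^\top$. Take its Hoeffding decomposition over the independent neurons. By symmetry and orthogonality, the one- and two-neuron terms satisfy
$$k\,\mathbb E\|F_1\|^2\le\mathbb E\|F\|^2,\qquad\tbinom k2\,\mathbb E\|F_{12}\|^2\le\mathbb E\|F\|^2.$$
The conditional mean of $F$ given two neurons is the polynomial
$$\mathbb EF+F_1(v,w)+F_1(v',w')+F_{12}(v,w,v',w').$$
It depends only on $v\otimes ww^\top+v'\otimes w'w'^\top$. At $v'=v$ it is therefore invariant under the rotation $\mathcal R$ of $(w,w')$ by $\pi/4$.

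Let $f_v$ be the component of $F_1(v,\cdot)$ in the fourth Wiener chaos of $w$. Gaussian vectors with correlation $\pm2^{-1/2}$ give correlation $1/4$ in this chaos. So $(1-\mathcal R)[f_v(w)+f_v(w')]$ has squared norm $2\,\mathbb E_w\|f_v\|^2$. As $\mathcal R$ is an isometry preserving each chaos, invariance yields
$$\mathbb E_w\|f_v\|^2\le2\,\mathbb E_{w,w'}\|F_{12}(v,w,v,w')\|^2.$$

Next we compare the diagonal $v'=v$ with an average over $v'$. Mehler's formula at parameter $1-1/(2N)$ shows that the orthonormal Hermite polynomials obey $\sum_{|\mathbf j|\le N}h_{\mathbf j}(v)^2\le2(2N)^{m/2}e^{|v|^2/2}$. Expand $F_{12}$ in $v'$ and use Cauchy–Schwarz. For fixed $R$,
$$k\,\mathbb E\big[\|f_v\|^2\,\mathbf 1_{|v|\le R}\big]\le\frac{8(2N)^{m/2}e^{R^2/2}}{k-1}\,\mathbb E\|F\|^2=o(1)\,\mathbb E\|F\|^2.$$

The mean of $w^{\otimes4}$ has norm $O(1/d)$, and its second chaos has $L^2$ norm $O(d^{-1/2})$. Hence $X_4$ is within $O(d^{-1/2})$ of its fourth chaos in $L^2$, and
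$$\mathbb E\langle F,X_4\rangle=\sqrt k\,\mathbb E\langle f_v(w),w^{\otimes4}\rangle+o(1)(\mathbb E\|F\|^2)^{1/2}.$$
Split the expectation at $|v|=R$, then average over the inputs and noise. This gives $|\mathrm{corr}(F)|\le o(1)+C\,\mathbb P(|v|>R)^{1/2}$. Let $R\to\infty$. ∎

## V. Conclusion and perspectives

Three input eigenvalues that leave no trace in the spectral density are enough to make a linear-width shallow network efficiently learnable near interpolation. For the quadratic part of the target, two is the lower critical dimension of the addresses. A continuous readout counts as one dimension, just as an outlier does.

Several limits remain. Results 3 and 4 concern the quadratic model, and we do not prove that the full model (1) is hard when $\mathsf D\le2$. The isotropic hardness conjectured in [1] is untouched. The constant $\alpha_0$ comes from an approximation argument and may be large, and we have run no simulations. Natural next steps are a general bulk covariance, the exact threshold that (5) bounds from one side, and deeper targets.

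## Appendix A: Notations and pre-requisites

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. Tensors carry the Euclidean norm. We write $X\prec Y$ if $|X|\le d^\eta Y$ w.o.p. for every $\eta>0$. We use three standard facts.

- **Gaussian quadratic forms.** If $w\sim\mathcal N(0,I_d/d)$, then $\|w^\top Mw-d^{-1}\mathrm{Tr}M\|_{L^q}\le C_q\|M\|_F/d$.
- **Burkholder's inequality.** For $q\ge2$, a martingale started at zero with increments $D_j$ has running maximum of $L^q$ norm at most $C_q(\sum_j\|D_j\|_{L^q}^2)^{1/2}$.
- **Müntz's theorem.** Let $\Lambda$ be a set of positive integers. If $\sum_\Lambda1/\ell=\infty$, the powers $s^\ell$ span a dense subspace of the continuous functions on $[0,R]$ vanishing at zero. If the sum is finite, each of these powers is at positive $L^2[0,1]$ distance from the span of the others and the constants.

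## Appendix B: Proof of Lemma 1

*Tame matrices.* Let $\Pi\in\{I_d/d,\ ee^\top\}$. For $Y$ with $d\times d$ blocks $Y_{ab}$, let $\langle Y\rangle_\Pi=(\mathrm{Tr}\,Y_{ab}\Pi)_{a,b\le2}$. Its entries have the form $\mathrm{Tr}\,X^*YX'$, where $X$ and $X'$ denote matrices $\chi\otimes\Pi^{1/2}$ with $\chi$ a unit vector of $\mathbb C^2$. Put
$$\mathrm{err}(G)=\max_\Pi\|\langle G\rangle_\Pi-I_2\|,\qquad T(G)=\max_\Pi\max\{\|\langle G^*G\rangle_\Pi\|,\|\langle GG^*\rangle_\Pi\|\}.$$
Then $\|GX\|_F^2$ and $\|X^*G\|_F^2$ are at most $T(G)$, and $\|G\|_F^2\le2dT(G)$. Call $G$ *tame* if
$$\|G\|\le d^{0.41},\qquad\mathrm{err}(G)\le d^{-0.49},\qquad T(G)\le1+(1-\theta)^{-1}.$$

*One step.* Set $G_0=I$. If $G_{j-1}$ is not tame, set $G_j=G_{j-1}$. Otherwise write $G=G_{j-1}$ and $T=T(G)$, drop the index $j$, and condition on $\mathcal F_{j-1}$.

By (8) and Cauchy–Schwarz, $\|S\|\le\tau/d$, so $\|S\|\|G\|\le d^{-0.19}$. Define
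$$S'=S(1-GS)^{-1},\qquad G^\circ=(G^{-1}-S)^{-1}=G+GS'G,\qquad\hat g=\mathbf w^\top G^\circ\mathbf w.$$
The quadratic form bound gives $\|\hat g-I_2\|_{L^q}\le\mathrm{err}(G)+C_qd^{-1/2}$. It also shows that $\mathbf w^\top G^{\circ*}G^\circ\mathbf w$ and $\mathbf w^\top G^\circ G^{\circ*}\mathbf w$ fluctuate by $O(\|G^\circ\|\|G^\circ\|_F/d)=O(d^{-0.09})$. So the event
$$\mathcal E=\big\{\|\hat g-I_2\|\le2d^{-0.49},\ \ \max(\|G^\circ\mathbf w\|^2,\|\mathbf w^\top G^\circ\|^2)\le T+d^{-0.05}\big\}$$
holds w.o.p. Off $\mathcal E$ put $\hat t=0$. On $\mathcal E$ put
$$\hat t=t\,(1+(\hat g-1)t)^{-1}=b\,(1+\hat gb)^{-1}.$$
There $\|\hat t\|\le(1+o(1))\|t\|$ and $\|\hat t-t\|\le2\|t\|^2\|\hat g-I_2\|$.

Set $G_j=G^\circ-G^\circ\mathbf w\hat t\mathbf w^\top G^\circ$. On $\mathcal E$, Woodbury's identity gives $G_j^{-1}=G^{-1}-S+\mathbf wb\mathbf w^\top$. It thus suffices to show that w.o.p. every $G_j$ is tame, with $T(G_j)\le(1-\theta)^{-1}+o(1)$.

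We have $G_j=G-GZG$, where
$$Z=(1+S'G)\,\mathbf w\hat t\mathbf w^\top(1+GS')-S'.$$
For unit vectors $a,a'$, Hölder's inequality gives $\|a^*Za'\|_{L^q}\le C_q\tau/d$. Let $Q_1,\dots,Q_l$ be $\mathcal F_{j-1}$-measurable, and expand each in singular vectors. This gives
$$\|\mathrm{Tr}(Z^\#Q_1\cdots Z^\#Q_l)\|_{L^q}\le C_{q,l}\,(\tau/d)^l\prod_i\|Q_i\|_1,\tag{B1}$$
where each $Z^\#$ is $Z$ or $Z^*$. Moreover $\mathbb EZ=\mathbb E[\mathbf w(\hat t-t)\mathbf w^\top]+O(\tau^2\|G\|/d^2)$, whence
$$\|\mathbb EZ\|\le C\,\frac{\tau^2}d\,\big(\mathrm{err}(G)+d^{-1/2}\big)+d^{-10}.\tag{B2}$$
By tameness these bounds sum to $O(d^{-0.49})$ along every path.

*Control of $\mathrm{err}$.* An entry of $\langle G_j-G\rangle_\Pi$ equals $-\mathrm{Tr}(ZQ)$, with $Q=GX'X^*G$ and $\|Q\|_1\le T$. By (B1) and Burkholder's inequality, the martingale part of the sum of these increments is $\prec(\sum_j\tau_j^2)^{1/2}/d\le d^{-1/2}$. Each drift is at most $T$ times (B2). Since $\sum_j\tau_j^2/d\le1$, the discrete Grönwall inequality gives $\max_j\mathrm{err}(G_j)\prec d^{-1/2}$.

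*Control of $T$.* Expand $\langle G_j^*G_j\rangle_\Pi-\langle G^*G\rangle_\Pi$. The terms linear in $Z$ have the form $\mathrm{Tr}(Z^\#Q)$ with $\|Q\|_1\le Td^{0.41}$. By (B1) and (B2), their partial sums are $\prec d^{-0.08}$.

The remaining term is $\langle(GZG)^*GZG\rangle_\Pi$, and
$$\|GZGX\|_F\le\|G^\circ\mathbf w\|\,\|\hat t\|\,\|\mathbf w^\top G^\circ X\|_F+O(\tau d^{-0.59}).$$
Use the definition of $\mathcal E$ and the third condition in (8). The conditional mean of this term is at most $(T^2+o(1))\tau^2/d$ in the semidefinite order. Its $L^q$ norm is $O(\tau^2/d)$, so the corresponding martingale is $\prec(\sum_j\tau_j^4)^{1/2}/d\le d^{-0.1}$.

The same argument applies to $GG^*$. Hence there is $a=1+o(1)$ such that, w.o.p. for all $j$,
$$T(G_j)\le a+\sum_{i\le j}\frac{\tau_i^2}d\,T(G_{i-1})^2.$$
The increasing function $\phi(s)=a/(1-as)$ solves $\phi'=\phi^2$. By induction, $T(G_j)\le\phi(\sum_{i\le j}\tau_i^2/d)\le(1-\theta)^{-1}+o(1)$.

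*Control of the operator norm.* Let $M_s(G)=d^{-1}\mathrm{Tr}(G^*G)^{s/2}$ and fix an integer $q\ge2$. Expand $\mathrm{Tr}(G_j^*G_j)^q$. A term with $l$ copies of $Z^\#$ has the form in (B1). There $Q_i$ is a product of $2+a_i$ factors $G$ or $G^*$, with $\sum_ia_i=2q-l$, so $\|Q_i\|_1\le dM_{2+a_i}$.

For $l=1$, its mean is at most $\|\mathbb EZ\|\|G\|\,dM_{2q}$ in modulus. For $l\ge2$, log-convexity and $M_2\le C$ give $M_{2+a}\le CM_{2q}^{a/(2q-2)}$. By (B1) and Young's inequality, the mean is then at most
$$C\tau^lM_{2q}^{(2q-l)/(2q-2)}\le C\tau^2\big(M_{2q}+\tau^{2q-2}\big).$$
Therefore
$$\mathbb E_{j-1}M_{2q}(G_j)\le\big(1+C\tau_j^2/d+Cd^{-9}\big)M_{2q}(G_{j-1})+C(\tau_j^2/d)\,d^{0.8q}.$$
It follows that $\mathbb EM_{2q}(G_j)\le C_qd^{0.8q}$. Hence $\mathbb P(\|G_j\|>d^{0.41})\le C_qd^{1-0.02q}$ for every $q$. A union bound over $j$ completes the proof. ∎

## Appendix C: Proof of Lemma 2

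*The available functions.* The function $\sigma_2$ is entire and bounded on $\mathbb R$. It is not constant, because $\sigma$ is Lipschitz and not affine. Let $\Lambda=\{\ell\ge1:\sigma_2^{(\ell)}(0)\ne0\}$.

If $\sum_\Lambda1/\ell$ were finite, Müntz's theorem applied to $s\mapsto\sigma_2(Ls)$ would bound $|\sigma_2^{(\ell)}(0)|L^\ell$ uniformly in $L$, which is impossible. So the sum diverges over the elements of $\Lambda$ of one parity. Fix that parity.

Let $K=\{1/R'\le|u|\le R'\}$, and let $\mathcal C$ be the closure in $C^1(K)$ of the functions $\psi_f$. Take for $f$ a derivative of order $\ell$ of an approximate identity, divided by the Gaussian density. This shows that $\mathcal C$ contains every homogeneous polynomial of degree $\ell\in\Lambda$.

If $P$ is a monomial of the chosen parity, $\mathcal C$ therefore contains $P(u)|u|^{\ell-\deg P}$ for all large $\ell\in\Lambda$ of that parity. Combinations of these radial factors approximate $1$ in $C^1[1/R',R']$. To see this, apply Müntz's theorem to the derivative of a smooth cut-off vanishing near zero, and integrate. So $P\in\mathcal C$, and $\mathcal C$ contains every smooth function of the chosen parity.

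*The windows.* Choose $R_0$ so that, with probability at least $1-\beta$,
$$1/R_0\le|u|\le R_0,\qquad|v^1|\ge1/R_0,\qquad|v|\le R_0.$$
Cover this annulus by finitely many disjoint cubes $Q$ of small half-side $h$ and centre $u_Q$. Let $\mathcal B_Q$ be the event that $u\in Q$ and $v$ obeys the two bounds above. Below, the constants $C$ do not depend on $h$, $Q$ or the accuracy $\eta$.

Put $s=\min(r,3)$ and $a=(u-u_Q)/h$. If $s<3$, then $P_v$ has a bounded density and $m\ge3-s$. Choose smooth $\psi_0,\dots,\psi_s$ of the chosen parity, equal to $1,a_1,\dots,a_s$ on $Q$, and supported in the doubled cube and its reflection through the origin. The ideal address is
$$c^\circ=(v^1\psi_1,\dots,v^1\psi_s,\ v^1\psi_0,\dots,v^{3-s}\psi_0).$$
Take $K\supset Q$ of probability at least $1-\eta$. Replace each $\psi_j$ by some $\psi_f$ within $\eta$ of it in $C^1(K)$. This defines the window of $Q$ and its address $c$.

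On $\mathcal B_Q$, view $c^\circ$ as a function of the three variables $a_1,\dots,a_s,v^1,\dots,v^{3-s}$, with the others frozen. It has a $C$-Lipschitz inverse, and for small $\eta$ so does $c$. The address is real analytic and has rank three somewhere, so it has rank three almost everywhere. Hence $\nu$ has a density.

Let $p$ be the address of a neuron conditioned on $\mathcal B_Q$. The conditional density of $a$ is bounded by $C$ for small $h$. Thus $|p|\le C$, and $\mathbb P(|p-c'|\le t)\le Ct^3$ for all $c'$ and $t$. It follows that
$$\mathbb E|p|^{-2}\le C,\qquad\mathbb E\,\frac{|c'|^2}{|c'-p|^2}\le C\min\{1,|c'|^2\}.$$
Outside an event of probability $O(h^r+\eta)$, an unconditioned address satisfies $|c|\le C\eta|v|$. Therefore
$$\mathbb E\,\theta(p)\le C\gamma\,(h^r+\eta)+C\gamma\kappa/\alpha.$$
Choose $h$ and $\eta$ to make the first term at most $\beta^2/2$. For large $\alpha$ the sum is at most $\beta^2$, and Markov's inequality gives $\mathbb P(\theta(p)\ge\beta)\le\beta$. Summing over the cubes proves the lemma. ∎

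## Appendix D: From weights to predictions

Clip the singular values of $\hat W$ at $B=2+\sqrt\gamma$. W.o.p. $\|W\|\le B$ and $\min_i|w_i|\ge1/2$, and then clipping does not increase the weight error. The complementary event contributes $o(1)$ below, because $\mathbb E|\lambda|^4=O(1)$.

Fix an integer $N$ and let $H_\ell(w;\xi)=|w|^\ell\mathrm{He}_\ell(w\cdot\xi/|w|)$. These satisfy $\mathbb E_\xi H_\ell(w;\xi)H_\ell(w';\xi)=\ell!\,(w\cdot w')^\ell$. Let $\mathcal S$ be spanned by the products of a polynomial of degree at most $N$ in $z$ with one of
$$1,\qquad\xi_j,\qquad H_\ell(\hat w_i;\xi)\quad(2\le\ell\le N).$$
This space has dimension $O(d)$, and its Gram matrix is explicit. It is unchanged by signed permutations of the $\hat w_i$, so in the analysis we take these to be optimally matched.

Expand $\lambda$ in an orthonormal basis of $\mathcal S$, and estimate each coefficient by its empirical mean over the unused data. This defines $\hat\lambda$ at cost $O(d^4)$. By hypercontractivity the total variance is $O(d/n)$. It remains to bound the distance from $\lambda$ to $\mathcal S$.

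*High degrees.* The summands of $\lambda$ are i.i.d. and centred in $L^2(x)$. The part of $\lambda$ of Hermite degree above $N$ in $(z,\xi)$ therefore has expected squared norm at most
$$N^{-1}\,\mathrm{Lip}(\sigma)^2\,\mathbb E\big[|v|^2(|u|^2+|w|^2)\big]=C/N.$$

*Low degrees.* The remaining components of degree at most one in $\xi$ lie in $\mathcal S$. In each output, every other component is a Hermite polynomial in $z$ times $k^{-1/2}\sum_ia_iH_\ell(w_i;\xi)$. Here $|a_i|\le C_N|v_i|$, since $g_\ell$ is bounded.

Telescope $w_i^{\otimes\ell}-\hat w_i^{\otimes\ell}$ into $\ell$ terms, each containing one factor $w_i-\hat w_i$. The other $\ell-1$ factors form the rows of a submatrix of a Kronecker product of copies of $W$ and $\hat W$, which has norm at most $B^{\ell-1}$. Hence
$$\frac1k\Big\|\sum_ia_i(w_i^{\otimes\ell}-\hat w_i^{\otimes\ell})\Big\|^2\le\frac{C_N}k\sum_i|v_i|^2\,|w_i-\hat w_i|^2.$$
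As $|w_i-\hat w_i|\le2B$, Cauchy–Schwarz bounds the expectation by $C_N\sqrt\beta+o(1)$.

The test error is thus at most $C/N+C_N\sqrt\beta+o(1)$. Choosing $N$ large and then $\beta$ small completes the proof of Result 1. ∎
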